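# A Short Convergence Proof for Plug-and-Play Ishikawa Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Chen, and Li introduced three plug-and-play Ishikawa methods for pseudo-contractive denoisers and stated that each converges strongly to a fixed point. Their argument combines Ishikawa's theorem with a calculus of averaged and strictly pseudo-contractive mappings. We give one short proof for all three methods that uses neither tool. Expanding the squares in the definition of pseudo-contractiveness shows that an explicit energy decreases along the iteration, and compactness does the rest. The same computation removes the threshold on the denoiser for half-quadratic splitting and allows larger steps for forward-backward splitting. It also closes a gap: under the original hypotheses for half-quadratic splitting, the iterated mapping need not be pseudo-contractive.

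## 1. Introduction

In an inverse problem, a signal $u$ in a real Hilbert space $V$ has to be estimated from degraded data. A standard model is

$$\min_{u\in V}\ F(u)+G(u),$$

where $F$ is a prior and the convex function $G$ measures the misfit to the data. Plug-and-play (PnP) methods [1] run a first order algorithm on this model, with the step that involves $F$ handed to a denoiser $D_\beta$, $\beta>0$. In [2], Wei, Chen, and Li took $D_\beta$ to be pseudo-contractive and applied the Ishikawa process to gradient descent (PnPI-GD), half-quadratic splitting (PnPI-HQS), and forward-backward splitting (PnPI-FBS). Their main result is the strong convergence of these methods [2, Theorems 3.4–3.6].

Two lines of earlier work bear on this result.

The first line places the iterated mapping in a class for which a convergence theorem is available. In [3], Ishikawa proved such a theorem for Lipschitz pseudo-contractive self-maps of a compact convex set. He expanded the squared norms of three convex combinations and combined them with two pseudo-contraction inequalities. Leuştean et al. [4] made this argument quantitative. To apply it to a splitting method, one needs a composition rule, such as those of Bartz et al. [5], Giselsson and Moursi [6], or Cegielski [7]. One also needs the averagedness constants of the gradient step and of the proximal step [8]. This is the route of [2]. Example 4.1 shows that it does not reach the PnPI-HQS theorem as stated.

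The second line works directly with a decreasing quantity. In [9], Korpelevich analyzed the extragradient method by using monotonicity at the intermediate point of each step. In [10], Abbas and Attouch used a Bregman distance to study the continuous-time counterpart of half-quadratic splitting. Their theorem for its discretization corresponds to a non-expansive denoiser. Recently, Nilsson et al. [11] and Santamaria [12] combined quadratic and Bregman terms to treat Douglas–Rachford iterations that are not averaged.

Our proof belongs to the second line. The use of the intermediate point comes from [9]. For PnPI-HQS, our energy is a convex combination of $\frac12\|u-p\|^2$ and the Bregman distance of [10], which is the closest earlier work we know. The closing compactness argument is the usual one, as in [3].

**Contributions.**

- We prove the three convergence theorems of [2] together, from one algebraic inequality and one descent estimate. No convergence theorem, composition rule, or averaged mapping is used. For PnPI-GD, the core of the proof is the single line (3.4).
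- We show that a denoiser with constant $k$ calls for a Bregman term with weight $k$. With this weight, the algebraic inequality is a rearrangement of the hypotheses.
- With no further work, we obtain PnPI-HQS for every $k<1$ and for nonsmooth $G$. For PnPI-FBS, the step size bound $2\gamma(1-k)$ becomes $2\gamma/(1+k)$.

Section 2 introduces the energy, and Section 3 states the convergence results. Section 4 gives two examples, and Section 5 concludes. All proofs are in the Appendix.

## 2. Pseudo-contractive denoisers

We use two properties of mappings, each required for all $x,y$ in the domain.

- $D$ is *$k$-pseudo-contractive*, $k\in[0,1]$, if
$$\|Dx-Dy\|^2\le\|x-y\|^2+k\|(I-D)x-(I-D)y\|^2. \tag{2.1}$$
As in [2], we say *pseudo-contractive* when $k=1$ and *$k$-strictly pseudo-contractive* when $k<1$.
- $B$ is *$\gamma$-cocoercive* if
$$\langle Bx-By,x-y\rangle\ge\gamma\|Bx-By\|^2.$$
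For $\gamma>0$, the Cauchy–Schwarz inequality shows that $B$ is $\frac1\gamma$-Lipschitz.

When $k=1$, expanding the last square turns (2.1) into

$$\langle Dx-Dy,x-y\rangle\le\|x-y\|^2. \tag{2.2}$$

All three algorithms iterate a mapping of the following form.

**Assumption (A).** $T=D\circ(I-\nabla h)$, where

- $D:K\to V$ is Lipschitz and $k$-pseudo-contractive on a closed set $K\subset V$;
- $h$ is convex and differentiable on a closed convex set $C\subset V$, and $\nabla h$ is $\frac{1+k}{2}$-cocoercive;
- $h=0$ if $k=1$.

The domain $\Omega=\{u\in C: u-\nabla h(u)\in K\}$ of $T$ is closed, and the residual $R=I-T$ is Lipschitz on it. For $p\in\mathrm{Fix}(T)$, we define on $C$ the energy and its gradient

$$
\begin{aligned}
E_p(u)&=\tfrac12\|u-p\|^2-k\,\big[h(u)-h(p)-\langle\nabla h(p),u-p\rangle\big],\\
g_p(u)&=u-p-k\,\big(\nabla h(u)-\nabla h(p)\big).
\end{aligned}
$$

Lemma 2.1 says that $E_p$ behaves like $\frac12\|u-p\|^2$, to which it reduces when $h=0$.

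**Lemma 2.1** (proof in the Appendix). *Under (A), $g_p$ is $2$-Lipschitz, and there is $c>0$ such that, for all $u,w\in C$,*

$$c\|u-p\|^2\le E_p(u)\le\tfrac12\|u-p\|^2, \tag{2.3}$$

$$E_p(w)\le E_p(u)+\langle g_p(u),w-u\rangle+\tfrac12\|w-u\|^2. \tag{2.4}$$

Lemma 2.2 takes the place of the operator calculus.

**Lemma 2.2** (proof in the Appendix). *Under (A), for all $u\in\Omega$ and $p\in\mathrm{Fix}(T)$,*

$$\langle Ru,g_p(u)\rangle\ge\tfrac{1-k}{2}\|Ru\|^2. \tag{2.5}$$

## 3. The algorithms and their convergence

The Ishikawa process for $T$ is

$$v^n=(1-\beta_n)u^n+\beta_nTu^n,\qquad u^{n+1}=(1-\alpha_n)u^n+\alpha_nTv^n, \tag{3.1}$$

where, throughout,

$$0\le\alpha_n\le\beta_n<1,\qquad \beta_n\to0,\qquad \sum_n\alpha_n\beta_n=\infty. \tag{3.2}$$

To speak of a sequence generated by (3.1) presupposes that $T$ is defined at every $u^n$ and $v^n$. This is automatic if $u^0\in K$ and $T$ maps $K$ into itself, which is the setting in which [2] invokes Ishikawa's theorem. We do not need this invariance.

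**Lemma 3.1** (proof in the Appendix). *Assume (A), and let $u^n$ be generated by (3.1). There is $n_0$ such that, for all $n\ge n_0$ and all $p\in\mathrm{Fix}(T)$,*

$$E_p(u^{n+1})\le E_p(u^n)-\tfrac14\alpha_n\beta_n\|Ru^n\|^2. \tag{3.3}$$

The mechanism is plainest when $h=0$. Drop the index $n$, and write $a=\alpha_n$ and $b=\beta_n$. The step goes from $u$ to $u-ad$, where $d=Rv+bRu$. Using (2.5) at $u$ and then at $v$ gives

$$\langle d,u-p\rangle\ \ge\ \langle Rv,u-p\rangle\ \ge\ \langle Rv,u-v\rangle\ =\ b\,\langle Rv,Ru\rangle. \tag{3.4}$$

For small $b$, both $Rv$ and $d$ are close to $Ru$. The energy therefore drops by at least about $ab\|Ru\|^2$ at first order, while the quadratic term adds back only about $\frac12a^2\|Ru\|^2$.

**Theorem 3.2** (proof in the Appendix). *Assume (A) and $\mathrm{Fix}(T)\ne\emptyset$. If a sequence $u^n$ generated by (3.1) lies in a compact set, then it converges strongly to a fixed point of $T$.*

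The methods of [2] are the process (3.1) with

$$
\begin{array}{ll}
\text{PnPI-GD:}& T=D_\beta-\nabla G,\\
\text{PnPI-HQS:}& T=D_\beta\circ \mathrm{Prox}_{G/\beta},\\
\text{PnPI-FBS:}& T=D_\beta\circ(I-\lambda\nabla G).
\end{array}
$$

Here $\mathrm{Prox}_\Phi(u)$ is the minimizer of $\Phi+\frac12\|\cdot-u\|^2$. The fidelity $G$, written $G:K\to K$ in [2], is scalar-valued. It may be given on $K$ or on $V$. In the first case we extend it by $+\infty$ when forming its proximal operator.

To put PnPI-HQS in the form (A), we recall Moreau's observation [13] that a proximal step is a gradient step.

**Lemma 3.3** (proof in the Appendix). *If $\Phi$ is proper, closed, and convex, then $\mathrm{Prox}_\Phi=I-\nabla h$ for a convex differentiable $h:V\to\mathbb R$ with $1$-cocoercive gradient.*

In the next three theorems, **$K$ is compact and convex, $D_\beta:K\to K$ is Lipschitz, and the corresponding mapping $T$ has a fixed point.** These are the common hypotheses of [2, Theorems 3.4–3.6], and we keep the same numbering.

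**Theorem 3.4** (proof in the Appendix). *Suppose that $D_\beta$ is pseudo-contractive, and that $G$ is convex and differentiable with Lipschitz gradient. Then every PnPI-GD sequence converges strongly to a fixed point of $D_\beta-\nabla G$.*

**Theorem 3.5** (proof in the Appendix). *Suppose that $D_\beta$ is $k$-strictly pseudo-contractive, and that $G$ is proper, closed, and convex. Then every PnPI-HQS sequence converges strongly to a fixed point of $D_\beta\circ\mathrm{Prox}_{G/\beta}$.*

**Theorem 3.6** (proof in the Appendix). *Suppose that $D_\beta$ is $k$-strictly pseudo-contractive, that $G$ is convex and differentiable with $\gamma$-cocoercive gradient, and that $0\le\lambda\le\frac{2\gamma}{1+k}$. Then every PnPI-FBS sequence converges strongly to a fixed point of $D_\beta\circ(I-\lambda\nabla G)$.*

**Remark 3.7.** These statements contain those of [2] in full.

- Theorem 3.4 is the original statement.
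- The original Theorem 3.5 also assumes that $\nabla G$ is $\gamma$-cocoercive and that $k\le\frac{2\gamma+1}{2\gamma+2}$.
- The original Theorem 3.6 assumes $k\le1-\frac{\lambda}{2\gamma}$, that is, $\lambda\le2\gamma(1-k)$. This implies our condition, since $1-k\le\frac1{1+k}$.

**Remark 3.8.** By (2.3) and (3.3), the iterates are bounded. If $V$ is finite-dimensional, the three theorems therefore hold for any closed convex $K$, including $K=V$.

## 4. Examples

Neither example is needed for the proofs. The first shows why Theorem 3.5 cannot be proved by showing that $T$ is pseudo-contractive, even under its original hypotheses.

**Example 4.1.** Let $V=\mathbb R^2$ and $\beta=1/15^2$, and set

$$K=\{x:\ |x_1|,\ |x_2|,\ |x_1-x_2|\le1\},\qquad D_\beta x=\tfrac78(x_1-x_2)\,(1,1),\qquad G(x)=\tfrac12x_2^2.$$

The linear mapping $D_\beta$ sends $K$ into $K$. It is $\frac34$-strictly pseudo-contractive, because

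$$\|x\|^2+\tfrac34\|x-D_\beta x\|^2-\|D_\beta x\|^2=\tfrac7{128}(x_1+7x_2)^2.$$

The gradient $\nabla G$ is cocoercive with $\gamma=1$, so $k=\frac34=\frac{2\gamma+1}{2\gamma+2}$. The operator $\mathrm{Prox}_{G/\beta}(x)=(x_1,x_2/226)$ also preserves $K$, and $T=D_\beta\circ\mathrm{Prox}_{G/\beta}$ fixes $0$. All hypotheses of [2, Theorem 3.5] hold. However, at $x=(1,\frac12)\in K$,

$$\langle Tx-T0,x\rangle=\tfrac{21}{16}\cdot\tfrac{451}{452}>\tfrac{20}{16}=\|x\|^2.$$

By (2.2), $T$ is not pseudo-contractive. The argument in [2] assigns to $\mathrm{Prox}_{G/\beta}$ the averagedness constant of $\mathrm{Prox}_G$, whereas $\nabla(G/\beta)$ is only $\beta\gamma$-cocoercive. Theorem 3.5 shows that the conclusion of [2] is nevertheless correct.

**Example 4.2.** In the setting of Remark 3.8, the bound on $\lambda$ is sharp. Take $V=K=\mathbb R$, $G(x)=x^2/(2\gamma)$, and $D_\beta x=-\frac{1+k}{1-k}x$, which satisfies (2.1) with equality. For PnPI-FBS we get $T=\mu I$ with $\mu=\frac{1+k}{1-k}\big(\frac\lambda\gamma-1\big)$. If $\lambda>\frac{2\gamma}{1+k}$, then $\mu>1$. Starting from $u^0>0$, we have $u^{n+1}\ge(1+\alpha_n(\mu-1))u^n$, and so $u^n\to\infty$.

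## 5. Conclusion

The three PnP Ishikawa methods converge for a common reason. Pseudo-contractiveness of the denoiser rearranges into (2.5), and using (2.5) at the two points of an Ishikawa step makes the energy decrease. There is no need to decide to which operator class the composite mapping belongs. This shortens the proof and removes the parameter restrictions that came from the composition rule.

## Appendix

### Proof of Lemma 2.1

The gradient $\nabla h$ is $\frac2{1+k}$-Lipschitz and $\frac{2k}{1+k}\le1$, so $g_p$ is $2$-Lipschitz. The same Lipschitz bound and the convexity of $h$ give

$$0\le h(w)-h(u)-\langle\nabla h(u),w-u\rangle=\int_0^1\langle\nabla h(u+t(w-u))-\nabla h(u),w-u\rangle\,dt\le\frac{\|w-u\|^2}{1+k}.$$

This yields (2.3) with $c=\frac12-\frac k{1+k}>0$ if $k<1$. If $k=1$, then $h=0$ and we take $c=\frac12$. The right side of (2.4) exceeds its left side by exactly $k\,[h(w)-h(u)-\langle\nabla h(u),w-u\rangle]\ge0$. ∎

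### Proof of Lemma 2.2

Put $x=u-p$ and $r=\nabla h(u)-\nabla h(p)$. The points $u-\nabla h(u)$ and $p-\nabla h(p)$ differ by $x-r$. Their images under $D$ differ by $Tu-p=x-Ru$. At these two points, (2.1) reads

$$\|x-Ru\|^2\le\|x-r\|^2+k\|Ru-r\|^2.$$

Expanding the squares gives

$$2\langle Ru,\,x-kr\rangle\ge(1-k)\|Ru\|^2+\big[\,2\langle x,r\rangle-(1+k)\|r\|^2\,\big].$$

The bracket is nonnegative by cocoercivity, and $x-kr=g_p(u)$. ∎

### Proof of Lemma 3.1

Let $L$ be a Lipschitz constant of $R$. Choose $n_0$ so that, for $n\ge n_0$, we have $(L+1)\beta_n\le0.1$ and, if $k<1$, also $10\beta_n\le1-k$. This choice does not involve $p$.

Fix $n\ge n_0$, and write $u,v,a,b,g$ for $u^n,v^n,\alpha_n,\beta_n,g_p$. Put $\rho=\|Ru\|$ and $d=u-Tv$. Then (3.1) becomes

$$u-v=bRu,\qquad d=Rv+bRu,\qquad u^{n+1}=u-ad.$$

Since $\|Rv-Ru\|\le Lb\rho$, both $Rv$ and $d$ lie within $0.1\rho$ of $Ru$. Applying (2.5) at $u$ and then at $v$, we get

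$$\langle d,g(u)\rangle\ \ge\ \langle Rv,g(u)\rangle\ \ge\ \tfrac{1-k}2\|Rv\|^2+\langle Rv,g(u)-g(v)\rangle.$$

The last expression is at least $0.9\,b\rho^2$:

- If $k=1$, then $h=0$, and it equals $b\langle Rv,Ru\rangle\ge0.9\,b\rho^2$.
- If $k<1$, then $\frac{1-k}{2}\ge5b$ and $\|g(u)-g(v)\|\le2b\rho$, so it is at least $5b(0.9\rho)^2-(1.1\rho)(2b\rho)=1.85\,b\rho^2$.

Now (2.4) and $a\le b$ give

$$E_p(u^{n+1})-E_p(u)\le-a\langle d,g(u)\rangle+\tfrac12a^2\|d\|^2\le(-0.9+0.605)\,ab\rho^2\le-\tfrac14ab\rho^2.\qquad∎$$

### Proof of Theorem 3.2

Summing (3.3) for one fixed point $p$, and using $E_p\ge0$, gives $\sum_n\alpha_n\beta_n\|Ru^n\|^2<\infty$. By (3.2), $\liminf_n\|Ru^n\|=0$. Compactness provides a subsequence with $Ru^{n_j}\to0$ and $u^{n_j}\to q$. Since $\Omega$ is closed and $R$ is continuous, $q\in\mathrm{Fix}(T)$.

Now use (2.3) and (3.3) with $p=q$. For $n\ge n_j\ge n_0$,

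$$c\|u^n-q\|^2\le E_q(u^n)\le E_q(u^{n_j})\le\tfrac12\|u^{n_j}-q\|^2.$$

The right side tends to $0$ as $j\to\infty$, so $u^n\to q$. ∎

### Proof of Lemma 3.3

This is classical, and we include the argument for completeness. Let $P=\mathrm{Prox}_\Phi$, $B=I-P$, and $h(u)=\Phi(Pu)+\frac12\|Bu\|^2$. The optimality condition for $Pu$ gives $\Phi(Pw)\ge\Phi(Pu)+\langle Bu,Pw-Pu\rangle$, which rearranges to

$$h(w)-h(u)-\langle Bu,w-u\rangle\ge\tfrac12\|Bw-Bu\|^2.$$

Thus $h$ has the subgradient $Bu$ at every $u$, and so it is convex. Adding the same inequality with $u$ and $w$ exchanged shows that $B$ is $1$-cocoercive. The exchanged inequality also bounds the left side above by $\langle Bw-Bu,w-u\rangle\le\|w-u\|^2$. Hence $\nabla h=B$. ∎

### Proof of Theorem 3.4

The mapping $D_\beta$ satisfies (2.2), and $\nabla G$ is monotone because $G$ is convex. Hence the Lipschitz mapping $D=D_\beta-\nabla G$ satisfies (2.2) as well. So (A) holds with $k=1$, $h=0$, and $C=V$. The iterates lie in the compact domain $\Omega=K$, and Theorem 3.2 applies. ∎

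### Proof of Theorems 3.5 and 3.6

Take $D=D_\beta$. For PnPI-HQS, take $C=V$ and the function $h$ given by Lemma 3.3 for $\Phi=G/\beta$. Its gradient is cocoercive with constant $1\ge\frac{1+k}2$. For PnPI-FBS, take $h=\lambda G$ on the domain $C$ of $G$. Its gradient vanishes if $\lambda=0$, and otherwise it is cocoercive with constant $\gamma/\lambda\ge\frac{1+k}2$.

In both cases (A) holds and $T$ takes values in $K$. By (3.1), the iterates stay in the convex hull of $K\cup\{u^0\}$. This set is compact, being a continuous image of $[0,1]\times K$. Theorem 3.2 applies. ∎
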